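# Descent Connections for the Dual Riemannian Newton Method on Discrete Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** In maximum likelihood estimation for an exponential family, Newton's method with the exponential connection always produces a descent direction, whereas the connection with $\alpha=1/3$ gives local cubic convergence. We ask when the first guarantee survives a change of connection, and when the two can hold together. On a finite sample space, we prove that some $\alpha\neq1$ retains the descent property for all data if and only if the support satisfies a combinatorial smoothness condition. Equivalently, the fitted distribution is continuously differentiable in the data up to the boundary of the marginal polytope. Every smooth projective toric variety carries a model on which $\alpha=1/3$ has both guarantees. For hierarchical log-linear models we allow arbitrary torsion-free connections, and show that both guarantees are attainable if and only if the model is decomposable. In particular, no connection attains both on a Boltzmann machine whose graph contains a cycle.

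**Index Terms.** Decomposable models; geodesic convexity; information geometry; marginal polytope; Newton method; toric varieties

## I. Introduction

Newton's method has two useful properties when it is applied to the negative log-likelihood of an exponential family in natural parameters. Near the solution it converges quadratically. Everywhere, its coefficient matrix is positive definite, so the Newton direction exists and can be passed to a line search.

Zhou, Yano and Sugiyama [1] formulate Newton's method for a general pair of dual connections. The ordinary method is the case $\alpha=1$ of the $\alpha$-connections [2], and they prove that $\alpha=1/3$ raises the local order to three. They also point out [1, Sec. VII] that the coefficient matrix need not stay positive definite when $\alpha\ne1$, and illustrate the effect of $\alpha$ on a three-variable Boltzmann machine. The two desirable properties thus belong to different connections.

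The local side of this picture has a long history. The value $1/3$ removes the third derivative of the log-likelihood at its maximum [3], [4], and a vanishing third derivative makes Newton's method cubic [5], [6]. Recent work relates Halley's method to the Amari–Chentsov tensor [7] and studies first-order descent along dual geodesics [8]. On the global side, the closest result is the criterion of Bauschke and Borwein [9] for separate convexity of a Bregman divergence. It is the case $\alpha=-1$ of the differential inequality studied below, but it does not identify the discrete models that satisfy the inequality. Matúš [10] described variance functions near the boundary of the marginal polytope. Links between dually flat spaces and toric Kähler manifolds appear in [11], [12], and algebraic characterizations of decomposable models appear in [13].

In this paper we ask *which models allow the connection to be changed without losing the descent property*. To our knowledge, this question has not been considered before. Our results are as follows.

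1. We classify the exponential families on finite sets for which some $\alpha\neq1$ has the descent property. The answer depends only on the support. In the interior of the admissible range of $\alpha$, the Newton matrix is uniformly well conditioned on the whole parameter space (Theorem IV.1).
2. For large dilates of a lattice polytope, smoothness is the only obstruction: suitable weights then give the descent property to any prescribed $\alpha\in(-1,1)$, including $1/3$ (Theorem IV.2).
3. A hierarchical log-linear model admits a torsion-free connection with both descent and cubic convergence exactly when it is decomposable. Otherwise, no descent connection removes even a fixed fraction of the quadratic error term (Theorem V.4).

## II. Preliminaries

Let $\mathcal A\subset\mathbb R^n$, $n\ge1$, be a finite set whose convex hull $P$ has nonempty interior $P^\circ$. Weights $h_a>0$ define the family

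$$p_\theta(a)=h_a\exp(\theta\cdot a-\psi(\theta)),\qquad a\in\mathcal A,\quad\theta\in\mathbb R^n .$$

The mean $\eta=D\psi(\theta)$ maps $\mathbb R^n$ diffeomorphically onto $P^\circ$ [14]. The derivatives $G=D^2\psi$ and $T=D^3\psi$ are the second and third cumulants of $a$. We identify symmetric matrices with bilinear forms and write $V(\eta)=G(\theta(\eta))$. By the chain rule,

$$DV[w]=T(\cdot,\cdot,G^{-1}w).\tag{1}$$

The objective for data $c\in P^\circ$ is $f_c(\theta)=\psi(\theta)-c\cdot\theta$. Its minimizer $\theta^\star$ has mean $c$, and $\hat p(c)=p_{\theta^\star}$ is the fitted distribution.

All connections below are smooth, torsion-free and independent of $c$. Let $\Gamma(v,w)\in\mathbb R^n$ have components $\sum_{i,j}\Gamma^k_{ij}v_iw_j$. The Newton matrix is the covariant Hessian of $f_c$:

$$M_c(\theta)(v,w)=G(v,w)+(c-\eta)\cdot\Gamma(v,w).\tag{2}$$

It is affine in $c$, and we use the same formula for $c\in\partial P$. Algorithm 2 of [1] is

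$$M_c(\theta)\beta=c-\eta,\qquad \theta^+=\theta+\beta-\tfrac12\Gamma(\beta,\beta).\tag{3}$$

For the $\alpha$-connection we put $s=(1-\alpha)/2$. Then $\Gamma(v,w)=sG^{-1}T(v,w,\cdot)$, so

$$M_x=V(\eta)+s\,DV(\eta)[x-\eta],\qquad x\in P.\tag{4}$$

**Definition II.1 (Descent and cubic connections).** A connection is a *descent connection* if, for all $c\in P^\circ$ and $\theta\ne\theta^\star$, the Newton equation has a unique solution $\beta$ and $Df_c(\theta)[\beta]<0$. It is *cubic* if $\theta^+-\theta^\star=O(\|\theta-\theta^\star\|^3)$ for every $c\in P^\circ$.

Another chart or another second-order retraction changes $\theta^+$ only by $O(\|\beta\|^3)$. Both notions therefore depend on the connection alone.

**Definition II.2 (Smooth support).** The set $\mathcal A$ is *smooth* if, for each vertex $o$ of $P$, there are affine coordinates in which

$$o=0,\qquad e_1,\dots,e_n\in\mathcal A,\qquad \mathcal A\subset\bigl(\{0\}\cup[1,\infty)\bigr)^n .$$

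We call these *vertex coordinates*.

An affine change of coordinates preserves the family and acts on $M_x$ by congruence. Every one-dimensional support is smooth. Smoothness implies that $P$ is simple, meaning that each vertex lies on exactly $n$ edges. The set $\{(0,0),(2,0),(1,1),(0,2)\}$ shows that the converse fails.

## III. Descent and Cubic Connections

We first express both properties as pointwise conditions.

**Lemma III.1.** *A connection is a descent connection if and only if $M_x(\theta)\succeq0$ for all $x\in P$ and all $\theta$, that is, if and only if every $f_c$ is convex along its geodesics. In that case $M_c(\theta)\succ0$ for $c\in P^\circ$.*

*Proof.* Fix $\theta$. For a descent connection, $M_c$ is nonsingular on the connected set $P^\circ$ and equals $G\succ0$ at $c=\eta$. Hence it is positive definite on $P^\circ$ and semidefinite on $P$.

Conversely, any $c\in P^\circ$ equals $(1-t)\eta+tx$ for some $x\in P$ and $0\le t<1$. Then $M_c=(1-t)G+tM_x\succ0$, which gives unique solvability and descent. ∎

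The next lemma makes the principle of [5], [6] explicit for (3).

**Lemma III.2.** *Define the cubic form*

$$C_\theta(v)=T(v,v,v)-3G(v,\Gamma(v,v)).$$

*With $d=\theta-\theta^\star$ and all tensors evaluated at $\theta^\star$, we have for each fixed $w$*

$$G(\theta^+-\theta^\star,w)=\tfrac16\,DC_{\theta^\star}(d)[w]+O(\|d\|^3).\tag{5}$$

*Consequently, a connection is cubic if and only if $C\equiv0$.*

*Proof.* Taylor expansion gives

$$Df_c(\theta)[w]=G(d,w)+\tfrac12T(d,d,w)+O(\|d\|^3),$$

$$M_c(\theta)(d,w)=G(d,w)+T(d,d,w)-G(d,\Gamma(d,w))+O(\|d\|^3).$$

Subtracting and using the Newton equation, we find $\beta=-d+O(\|d\|^2)$ and

$$G(d+\beta,w)=\tfrac12T(d,d,w)-G(d,\Gamma(d,w))+O(\|d\|^3).$$

The retraction adds $-\frac12G(\Gamma(d,d),w)+O(\|d\|^3)$, and the sum is (5). Every $\theta^\star$ is the minimizer for some $c$, which proves the last claim. ∎

For the $\alpha$-connection, $C(v)=\frac{3\alpha-1}{2}T(v,v,v)$, in agreement with [1, Cor. V.2].

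**Lemma III.3.** *The values of $\alpha$ that give descent connections form an interval $[\alpha^\star,1]$ with $-1\le\alpha^\star\le1$. If $\alpha^\star\le\alpha<1$, then*

$$V\bigl((1-\lambda)x+\lambda y\bigr)\succeq\lambda^{1/s}V(y)\qquad(x\in P,\ y\in P^\circ,\ 0<\lambda\le1).\tag{6}$$

*Proof.* By (4) and Lemma III.1, the admissible values of $s$ form a closed interval containing $0$. Fix $v\ne0$ and put $\phi(\lambda)=V((1-\lambda)x+\lambda y)(v,v)$. For admissible $s$, the inequalities $M_x\succeq0$ and $M_y\succeq0$ give

$$\phi-s\lambda\phi'\ge0,\qquad \phi+s(1-\lambda)\phi'\ge0 .$$

If $s>0$, the first says that $\lambda^{-1/s}\phi$ is nonincreasing, which is (6).

Now let $x$ be a vertex. The probability of $\mathcal A\setminus\{x\}$ is then $O(\lambda)$, so $\phi(\lambda)=O(\lambda)$. Thus (6) forces $s\le1$. If $s<0$, the second inequality bounds $(\log\phi)'$ from above near $0$, contradicting $\phi(\lambda)\to0$. ∎

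## IV. Theoretical Properties of the α-Connections

### A. Classification

**Theorem IV.1.** *For any positive weights, the following are equivalent.*

1. *Some $\alpha\neq1$ gives a descent connection, that is, $\alpha^\star<1$.*
2. *The support $\mathcal A$ is smooth.*
3. *The derivative of $c\mapsto\hat p(c)$ extends continuously to $P$.*

*Moreover, if $\alpha^\star<\alpha<1$ and $c\in P^\circ$, then the eigenvalues of $M_c(\theta)$ lie in a compact subset of $(0,\infty)$ that does not depend on $\theta$.*

*Proof.* Steps 1 and 2 prove $1\Rightarrow2$, and Steps 3 and 4 prove $2\Rightarrow1$. The equivalence with condition 3 is proved in the Appendix.

**Step 1: Pass to the limit at a vertex.**

Translate a given vertex to $0$ and normalize $h_0=1$. The polyhedron

$$\{N: N\cdot a\ge1\text{ for all }a\in\mathcal A\setminus\{0\}\}$$

is nonempty and contains no line, so it has an extreme point $N$. The active set $\mathcal B=\{b\in\mathcal A:N\cdot b=1\}$ spans $\mathbb R^n$.

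Fix $\vartheta\in\mathbb R^n$, put $\mu_b=h_be^{\vartheta\cdot b}$, and let $\theta=\vartheta-tN$ with $t\to\infty$. Each moment of order $k\ge1$ equals

$$e^{-t}\sum_{b\in\mathcal B}\mu_b\,b^{\otimes k}+o(e^{-t}),$$

and hence so does each cumulant. In particular $\eta\to0$ and $G\to0$. With $G_0=\sum_b\mu_bbb^\top$, equation (1) gives

$$DV[w]\longrightarrow B[w]:=\sum_{b\in\mathcal B}\mu_b\,(b^\top G_0^{-1}w)\,bb^\top.\tag{7}$$

Assume condition 1. Since $M_x\to sB[x]$ with $s>0$, we have $B[x]\succeq0$ for all $x\in P$. Also $B[w]N=w$ for every $w$. For $b\in\mathcal B$, the Cauchy–Schwarz inequality yields

$$(b\cdot v)^2=B[b](N,v)^2\le B[b](N,N)\,B[b](v,v)=B[b](v,v).$$

Thus $B[b]\succeq bb^\top$. On the other hand, $\sum_b\mu_bb=G_0N$, so

$$\sum_b\mu_bB[b]=B[G_0N]=\sum_b\mu_bbb^\top .$$

It follows that $B[b]=bb^\top$ for every $b\in\mathcal B$.

Choose a basis contained in $\mathcal B$ and make it the standard basis. By linearity, $B[w]=\operatorname{diag}(w)$, and therefore $\mathcal A\subset[0,\infty)^n$. The identity $bb^\top=\operatorname{diag}(b)$ shows that $\mathcal B=\{e_1,\dots,e_n\}$.

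**Step 2: Exclude coordinates in $(0,1)$.**

It suffices to treat the first coordinate. Let $\delta\le1$ be the least positive value of $a_1$ on $\mathcal A$. Let $F$ be the facet $P\cap\{a_1=0\}$, and put $\rho(\eta)=V_{11}(\eta)/\eta_1$. We claim that

$$\rho(\eta)\to\delta\quad\text{whenever $\eta$ tends to a point of }\operatorname{relint}F.\tag{8}$$

Indeed, $\Pr(a_1>0)\le\eta_1/\delta\to0$. The conditional law on $F$ belongs to the exponential family on $\mathcal A\cap F$, with natural parameter $(\theta_2,\dots,\theta_n)$. Its mean converges in $\operatorname{relint}F$, so this parameter converges. Since $p_\theta(e_1)/p_\theta(0)\to0$, we also have $\theta_1\to-\infty$. The conditional law given $a_1>0$ therefore concentrates on $a_1=\delta$. As $\rho=\mathbb E[a_1^2]/\mathbb E[a_1]-\eta_1$, the claim follows.

Along the ray of Step 1, the mean $y_t$ tends to $0$. Also $\rho(y_t)\to1$, because $\mathcal B=\{e_1,\dots,e_n\}$. For $x\in\operatorname{relint}F$ and $0<\lambda<1$, inequality (6) gives

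$$\rho\bigl((1-\lambda)x+\lambda y_t\bigr)\ge\lambda^{1/s-1}\rho(y_t).$$

The argument on the left tends to $(1-\lambda)x\in\operatorname{relint}F$. By (8), $\delta\ge\lambda^{1/s-1}$. Letting $\lambda\to1$ gives $\delta=1$, so $\mathcal A$ is smooth.

**Step 3: Estimate the cumulants on a smooth support.**

Assume condition 2. Given $\theta$, use vertex coordinates at a vertex that maximizes $\theta\cdot a$. Then $z_i=e^{\theta_i}\in(0,1]$ and

$$p_\theta(a)=h_az^a/Z,\qquad h_0\le Z\le\textstyle\sum_ah_a .$$

There are finitely many vertices, so all constants below depend only on $\mathcal A$ and $h$. Write $\|v\|_z^2=\sum_iz_iv_i^2$.

Every nonzero exponent is at least $1$. Hence $\mathbb E[a_{i_1}\cdots a_{i_k}]=O(\prod_{i\in I}z_i)$, where $I$ is the set of distinct indices among $i_1,\dots,i_k$. The moment–cumulant formula gives

$$\partial_{i_1}\cdots\partial_{i_k}\psi=O\Bigl(\prod_{i\in I}z_i\Bigr).\tag{9}$$

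The variance $G(v,v)$ is the sum of $p_\theta(a)p_\theta(a')(v\cdot(a-a'))^2$ over unordered pairs. Keeping only the pairs $\{0,e_i\}$ gives, for some $\kappa>0$,

$$G(v,v)\ge\sum_ip_\theta(0)p_\theta(e_i)v_i^2\ge\kappa\|v\|_z^2.\tag{10}$$

Thus $J=G\operatorname{diag}(z)^{-1}$ has bounded entries and determinant at least $\kappa^n$, so $J^{-1}$ is bounded.

For $x\in P$ put $u=G^{-1}(x-\eta)$. Then $z_ju_j=O(1)$ for all $j$. By (9), the $k$th row of $Gu=x-\eta$ reads $G_{kk}u_k=x_k+O(z_k)$. Therefore

$$u_k=x_k/G_{kk}+O(1).\tag{11}$$

**Step 4: Bound the Newton matrix from below.**

Since $a_k^3\ge a_k^2$ on $\mathcal A$, we have $T_{kkk}\ge G_{kk}-O(z_k^2)$. By (9),

$$\sum_{i\ne k}T_{ikk}v_iv_k=O(z_k|v_k|\|v\|_z),\qquad\sum_{i,j\ne k}T_{ijk}v_iv_j=O(z_k\|v\|_z^2).$$

Dividing by $G_{kk}\ge\kappa z_k$ and using Young's inequality, we obtain

$$T(v,v,e_k)/G_{kk}\ge\tfrac12v_k^2-O(\|v\|_z^2).$$

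In addition, $T(v,v,e_k)=O(G(v,v))$ because $\mathcal A$ is bounded. Combining these bounds with (10), (11) and $x_k\ge0$ gives a constant $K>0$ such that

$$DV[x-\eta](v,v)=\sum_ku_kT(v,v,e_k)\ge\tfrac12\sum_kx_kv_k^2-K\,G(v,v).$$

For $0<s\le1/K$, equation (4) now yields

$$M_x(v,v)\ge\frac s2\sum_kx_kv_k^2\ge0,\tag{12}$$

which proves condition 1.

**Step 5: Establish uniform conditioning.**

A point $c\in P^\circ$ has positive coordinates at every vertex. So (12) bounds $M_c$ from below, uniformly in $\theta$, for small $s>0$. For $\alpha^\star<\alpha<1$, the Newton matrix is a strict convex combination of such a matrix and the semidefinite matrix at $\alpha^\star$. The upper bound follows from $u_k=O(1/z_k)$ and $T_{ijk}=O(z_k)$. ∎

*Remark 1.* For $\alpha^\star<\alpha<1$ and fixed $c$, the Newton directions are consequently bounded on all of $\mathbb R^n$. For $\alpha=1$ they are unbounded, since $G\to0$ at a vertex while $c-\eta$ does not tend to zero.

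### B. Models on which α = 1/3 is a descent connection

Theorem IV.1 does not say how far below $1$ the threshold $\alpha^\star$ lies. We now show that it can be brought arbitrarily close to its lower bound $-1$. A lattice polytope is *Delzant* if the primitive edge vectors at each vertex form a basis of $\mathbb Z^n$. Equivalently, its toric variety is smooth.

**Theorem IV.2.** *Let $P\subset\mathbb R^n$ be a full-dimensional lattice polytope and let $-1<\alpha<1$. For all sufficiently large integers $k$, the set $kP\cap\mathbb Z^n$ carries weights for which the $\alpha$-connection is a descent connection if and only if $P$ is Delzant.*

The proof uses two known results, combined as in the study of toric Bergman metrics [17]. Write a Delzant polytope as $P=\{\ell_j\ge0\}$, where the affine functions $\ell_j$ define the facets and have primitive integer linear parts $\nu_j$. Let $\psi_\infty$ be the Legendre transform of $\sum_j\ell_j\log\ell_j$.

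- (Guillemin [15].) Let $L$ be the line bundle defined by $P$ on its toric manifold. The monomials $w^a$, $a\in kP\cap\mathbb Z^n$, form a basis of the holomorphic sections of $L^k$. With $\theta_i=\log|w_i|^2$, the squared pointwise norms $e^{\theta\cdot a-k\psi_\infty(\theta)}$ come from a smooth Hermitian metric of positive curvature on $L$.
- (Zelditch [16, Thm. 1].) For a positive Hermitian line bundle $L$ on a compact complex $n$-manifold, let $\rho_k$ be the sum of the squared pointwise norms of an $L^2$-orthonormal basis of holomorphic sections of $L^k$. Then $k^{-n}\rho_k$ converges to a positive constant in every $C^r$ norm.

*Proof.* **Step 1: Prove necessity.**

If such weights exist, then $kP\cap\mathbb Z^n$ is smooth by Theorem IV.1, so $P$ is simple. The basis in Definition II.2 must consist of the primitive edge vectors. For large $k$, the half-open parallelepiped that they span at a vertex lies in $kP$. By smoothness its only lattice point is the vertex, so the edge vectors form a lattice basis.

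**Step 2: Choose the weights.**

Let $P$ be Delzant. The monomials are orthogonal by torus invariance. Take $h_a=\|w^a\|_{L^2}^{-2}$ and let $\psi_k$ be the resulting log-partition function. Then $\rho_k=e^{\psi_k-k\psi_\infty}$. Hence $\psi_k/k-\psi_\infty\to0$ in every $C^r$ norm on the toric manifold.

The Newton matrix of $\psi_k$ at data $kx$ is $k$ times that of $\psi_k/k$ at data $x\in P$. It suffices to show that the latter is semidefinite.

Use lattice coordinates at a vertex that maximizes $\theta\cdot a$, with the primitive edge vectors as basis. Then $z_i=e^{\theta_i}\le1$ and $x_i\ge0$. Write $\psi_\infty=\Phi(z)$ and $\psi_k/k=\Phi^{(k)}(z)$. We have

$$\Phi^{(k)}\to\Phi\quad\text{in }C^3([0,1]^n).\tag{13}$$

To see this, note that a smooth even function $g(t)=\chi(t^2)$ satisfies $\chi'(t^2)=\frac12\int_0^1g''(\lambda t)\,d\lambda$. Applied repeatedly in each variable, this turns $C^6$ convergence in $w=\sqrt z$ into (13).

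**Step 3: Express the Newton matrix in the variables $z$.**

Subscripts on $\Phi$ denote $z$-derivatives. We have

$$\eta_i=z_i\Phi_i,\qquad G_{ij}=\delta_{ij}\eta_i+z_iz_j\Phi_{ij},\qquad J_{ij}:=\partial\eta_i/\partial z_j=\delta_{ij}\Phi_i+z_i\Phi_{ij}.$$

Positive curvature means that the matrix $(\delta_{ij}\Phi_i+\sqrt{z_iz_j}\,\Phi_{ij})$ is at least $\kappa I$ on the closed cube, for some $\kappa>0$. It follows that $G(v,v)\ge\kappa\|v\|_z^2$ and $\det J\ge\kappa^n$. Also $\Phi_i\ge\kappa$, because $\partial(z_i\Phi_i)/\partial z_i\ge\kappa$.

Let $y=J^{-1}(x-\eta)$. The $i$th row of this system gives

$$y_i=x_i/\Phi_i+z_ir_i,\qquad r_i=-1-\textstyle\sum_j\Phi_{ij}y_j/\Phi_i .$$

Differentiating $G$ with respect to $z$ in the direction $y$ and substituting in (4), we get

$$(M_x)_{ij}=\delta_{ij}\bigl((1-s)z_i\Phi_i+sx_i\bigr)+x_iz_jA_{ij}+x_jz_iA_{ji}+z_iz_jR_{ij},\tag{14}$$

where

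$$A_{ij}=s\Phi_{ij}/\Phi_i,\qquad R_{ij}=(1+sr_i+sr_j)\Phi_{ij}+s\textstyle\sum_ly_l\Phi_{ijl}.$$

These coefficients are bounded on $[0,1]^n\times P$. By (13), the corresponding coefficients for $\Phi^{(k)}$ converge to them uniformly. With $H(v)=\sum_i(x_i+z_i)v_i^2$, we conclude that

$$\bigl|M^{(k)}_x(v,v)-M_x(v,v)\bigr|\le o(1)\,H(v)\quad\text{uniformly in }z\text{ and }x.\tag{15}$$

**Step 4: Bound the limiting matrix from below.**

For $\psi_\infty$ we have $V=(\sum_j\nu_j\nu_j^\top/\ell_j)^{-1}$, so

$$V(\eta)(v,v)=\min\Bigl\{\sum_j\ell_j(\eta)t_j^2:\ \sum_jt_j\nu_j=v\Bigr\}.$$

This is nonnegative and concave in $\eta$. Hence $V+DV[x-\eta]\succeq0$ (compare [9]), and

$$M_x(v,v)\ge(1-s)G(v,v)\ge(1-s)\kappa\|v\|_z^2 .$$

Young's inequality applied to (14) also gives, for some $K>0$,

$$M_x(v,v)\ge\frac s2\sum_ix_iv_i^2-K\|v\|_z^2 .$$

Since $0<s<1$, a suitable convex combination of these two bounds yields $M_x(v,v)\ge\kappa'H(v)$ with $\kappa'>0$. By (15), $M_x^{(k)}\succeq0$ for large $k$, in each of the finitely many vertex charts. ∎

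## V. Convergence Analysis on Hierarchical Models

We now allow arbitrary connections. Consider states $\sigma=(\sigma_1,\dots,\sigma_m)$ with $\sigma_i\in\{0,\dots,r_i-1\}$ and $r_i\ge2$. Let $\Delta$ be a simplicial complex on $\{1,\dots,m\}$ containing all singletons. Let $\mathcal L_\Delta$ be the span of the functions that depend only on $\sigma_S$ for some $S\in\Delta$.

The *hierarchical model* consists of the positive distributions with $\log p\in\mathcal L_\Delta$. It is *decomposable* if $\Delta$ is the clique complex of a chordal graph [18]. A Boltzmann machine without hidden units is the case in which $\Delta$ consists of the vertices and edges of a graph.

A basis of $\mathcal L_\Delta$ modulo constants identifies the states with a set $\mathcal A\subset\mathbb R^n$, with $h\equiv1$, and identifies $\mathcal L_\Delta$ with the affine functions. The zero set of a nonnegative element of $\mathcal L_\Delta$ is therefore the set of states on a face of $P$.

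For any support $\mathcal A$, we call a face $F$, possibly $P$ itself, a *parity face* if $\mathcal A\cap F=\mathcal E\sqcup\mathcal O$ with $|\mathcal E|=|\mathcal O|\ge3$, and the restrictions of affine functions to this set are exactly the functions $W$ with

$$\sum_{a\in\mathcal E}W(a)=\sum_{a\in\mathcal O}W(a).\tag{16}$$

**Lemma V.1.** *Every nondecomposable hierarchical model has a parity face with $|\mathcal E|\ge4$.*

*Proof.* For a set $S$ of variables, consider the face on which the variables in $S$ lie in $\{0,1\}$ and all others are $0$.

If $\Delta$ is not a clique complex, take $S$ to be a minimal nonface with $|S|\ge3$. The restriction of $\mathcal L_\Delta$ to $\{0,1\}^S$ is spanned by the functions of proper subsets of $S$. This is the space (16), with $\mathcal E$ and $\mathcal O$ the states of even and odd parity.

Otherwise the graph of $\Delta$ has a chordless cycle, which we label $S=\{1,\dots,k\}$ with $k\ge4$. Pass to the smaller face on which $\sum_{l=3}^{k-1}\mathbf 1[\sigma_l\ne\sigma_{l+1}]=0$. Its states are indexed by $(\sigma_1,\sigma_2,\sigma_3)\in\{0,1\}^3$. The edges $\{1,2\}$, $\{2,3\}$ and $\{k,1\}$ supply all functions of two of these variables, and no member of $\Delta$ supplies more. We again obtain (16). ∎

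**Proposition V.2.** *Suppose that $P$ has a parity face. Then there are a vector $v$, parameters $\theta_\epsilon$ and a constant $K$ such that, at $\theta_\epsilon$,*

$$\frac{T(v,v,v)}{G(v,v)^{3/2}}\to+\infty\qquad(\epsilon\to0),$$

*and every descent connection satisfies $C_{\theta_\epsilon}(v)\ge(1-K\epsilon)\,T(v,v,v)$ for small $\epsilon$.*

*Proof.* **Step 1: Choose the distribution and the direction.**

Fix distinct $a',a''\in\mathcal E$. By (16) there are affine functions $Q$ and $U$ with the following values on $\mathcal A\cap F$.

| | $a'$ | $a''$ | three points of $\mathcal O$ | remaining points |
|---|---|---|---|---|
| $Q$ | $4$ | $5$ | $3$ | $0$ |
| $U$ | $1$ | $-1$ | $0$ | $0$ |

By adding multiples of an affine function that exposes $F$, we may assume that $Q\ge5$ and $U\le0$ on $\mathcal A\setminus F$. Let $v$ be the linear part of $U$, and define $\theta_\epsilon$ by $p(a)\propto h_a\epsilon^{Q(a)}$.

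Since $|\mathcal E|\ge3$, the minimum of $Q$ is $0$, so $p(a)\asymp\epsilon^{Q(a)}$. Put $q=p(a')\asymp\epsilon^4$. Then $\mathbb E[U^j]=q+O(\epsilon^5)$ for $j=1,2,3$, and hence

$$G(v,v)=q+O(\epsilon^5),\qquad T(v,v,v)=q+O(\epsilon^5).$$

This proves the first assertion.

**Step 2: Bound the contribution of the connection.**

For a descent connection, $W(x)=M_x(\theta_\epsilon)(v,v)$ is a nonnegative affine function on $P$. By (2),

$$\mathbb E[W]=G(v,v),\qquad\operatorname{Cov}(U,W)=G(v,\Gamma(v,v)).$$

For $a\in\mathcal O$ we have $W(a)\le\mathbb E[W]/p(a)=O(\epsilon)$. Relation (16) then gives $W(a')=O(\epsilon)$. Since $U$ is positive only at $a'$, and $\mathbb E[U]>0$ for small $\epsilon$,

$$G(v,\Gamma(v,v))\le\mathbb E[UW]\le q\,W(a')=O(\epsilon^5).$$

The implied constants do not depend on the connection. Substitution in the definition of $C$ completes the proof. ∎

**Proposition V.3.** *A decomposable model has a global chart $\xi\in\mathbb R^n$ and a cubic descent connection with the following property. Algorithm 2 of [1], run in this chart with unit steps, decreases $f_c$ and converges from every starting point. Each coordinate error $d=\xi_j^\star-\xi_j$ keeps its sign and satisfies*

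$$|d^+|\le\min\Bigl\{|d|-\tfrac32\tanh\tfrac{|d|}2,\ \tfrac7{48}|d|^3\Bigr\}.\tag{17}$$

*Proof.* **Step 1: Construct the connection.**

Order the variables so that the earlier neighbours $\mathrm{pa}(i)$ of each $i$ form a clique. The model is then the set of all products $\prod_ip(\sigma_i\mid\sigma_{\mathrm{pa}(i)})$ of positive conditional distributions [18]. For each index $j=(i,\sigma_{\mathrm{pa}(i)},l)$ with $0\le l\le r_i-2$, put

$$q_j=\Pr(\sigma_i=l\mid\sigma_i\ge l,\ \sigma_{\mathrm{pa}(i)}),\qquad\xi_j=\log\frac{q_j}{1-q_j}.$$

These coordinates form a global chart. Since $f_c=-\mathbb E_{\hat p(c)}[\log p]$,

$$f_c=\sum_jN_j\bigl(\log(1+e^{\xi_j})-q_j^\star\xi_j\bigr).$$

Here $N_j>0$ is the probability of the conditioning event under $\hat p(c)$, and $q_j^\star$ is the value of $q_j$ at $\hat p(c)$.

In this chart set $\Gamma^j_{jj}=(1-2q_j)/3$, and set all other symbols to zero. This is a product of Bernoulli $1/3$-connections. The Newton matrix is diagonal, with entries

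$$N_j\bigl[q_j(1-q_j)+\tfrac13(1-2q_j)(q_j^\star-q_j)\bigr].$$

The bracket is affine in $q_j^\star$. At $q_j^\star=0$ and $1$ it takes the positive values $q_j(2-q_j)/3$ and $(1-q_j^2)/3$. So this is a descent connection.

**Step 2: Compute the iteration.**

Drop the index $j$, and put

$$t=1-2q,\qquad\tau=\tanh(d/2),\qquad\omega=\frac{t\tau}{3-t\tau}.$$

The addition formula for $\tanh$ gives $(q^\star-q)/(q(1-q))=2\tau/(1-t\tau)$. Consequently

$$\beta=\frac{6\tau}{3-t\tau}=2\tau(1+\omega),\qquad d^+=d-\beta+\frac t6\beta^2=d-2\tau(1-\omega^2).$$

We have $|\omega|\le|\tau|/2\le1/2$ and $0\le|d|-2|\tau|\le|d|^3/12$. Thus $d^+$ has the sign of $d$, and

$$|d^+|\le|d|-\tfrac32|\tau|,\qquad|d^+|\le\tfrac1{12}|d|^3+\tfrac1{16}|d|^3 .$$

This is (17). Each coordinate moves toward its optimum without passing it, so each summand of $f_c$ decreases. ∎

**Theorem V.4.** *For a hierarchical log-linear model, the following are equivalent.*

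1. *The model is decomposable.*
2. *Some descent connection is cubic.*
3. *Some descent connection has $\sup_{\theta,\,v\ne0}|C_\theta(v)|/G(v,v)^{3/2}<\infty$.*
4. *Some descent connection has $|C_\theta(v)|\le\gamma\,|T(v,v,v)|$ for all $\theta$ and $v$, with a constant $\gamma<1$.*

*Proof.* Proposition V.3 gives $1\Rightarrow2$. Lemma III.2 gives $2\Rightarrow3$ and $2\Rightarrow4$. If the model is not decomposable, Lemma V.1 and Proposition V.2 rule out both 3 and 4. ∎

By (5), condition 3 says that the quadratic error coefficient, measured in the Fisher norm, is bounded over all data. Condition 4 says that the error form is reduced by a fixed factor relative to the ordinary Newton method, for which $C(v)=T(v,v,v)$.

**Corollary V.5.** *A hierarchical model has $\alpha^\star=-1$ if the maximal sets of $\Delta$ are pairwise disjoint, and $\alpha^\star=1$ otherwise.*

*Proof.* In the first case the model is a product of full simplices, and $M_x$ is block diagonal. On a simplex, $V(\eta)=\operatorname{diag}(\eta)-\eta\eta^\top$. At $s=1$, equation (4) gives

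$$M_x=V(x)+(x-\eta)(x-\eta)^\top\succeq0 .$$

In the second case we exhibit a face that is not simple. Then $P$ is not simple, and Theorem IV.1 applies.

If the model is not decomposable, take the face of Lemma V.1, which has dimension $2|\mathcal E|-2$. Any two of its $2|\mathcal E|$ points form the zero set of a nonnegative solution of (16). Each vertex therefore lies on $2|\mathcal E|-1$ edges, so the face is not simple.

If the model is decomposable, its graph is not a disjoint union of cliques, so it contains an induced path $i,j,k$. Restrict these three variables to $\{0,1\}$ and the others to $0$, and impose

$$\mathbf 1[\sigma_j=0,\ \sigma_i\ne0]+\mathbf 1[\sigma_j=0,\ \sigma_k\ne0]=0 .$$

The resulting face contains the zero state and the four states with $\sigma_j=1$. Since $\{i,k\}\notin\Delta$, it is a pyramid over a parallelogram, which is not simple. ∎

## VI. Examples

**Example 1: Boltzmann machines.** Theorem V.4 and Corollary V.5 give the following classification.

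| Interaction graph | Values of $\alpha$ with descent | Cubic descent connection |
|---|---|---|
| Maximum degree at most one | $[-1,1]$ | The $1/3$-connection |
| Any other forest | $\{1\}$ | Exists, but is not an $\alpha$-connection |
| Contains a cycle | $\{1\}$ | Does not exist |

The failure can be located explicitly for the fully connected three-variable machine of [1, Sec. VII]. Order the coordinates as $(1,2,3,12,13,23)$, and take $\theta=-tN$ with $N=(1,1,1,0,-1,-1)$. The set $\mathcal B$ consists of the six nonzero states other than $110$, and it is a basis. By (7), the inertia of $B[w]$ is given by the signs of the coordinates of $w$ in this basis. The coordinates at the states $111$, $101$ and $100$ are

$$w_{12},\qquad w_{13}-w_{12},\qquad w_1-w_{13}.$$

Since $M_c\to sB[c]$, the Newton matrix becomes indefinite for every $\alpha\ne1$ whenever $c_{13}<c_{12}$. After permuting the variables, this covers all data except those with $c_{12}=c_{13}=c_{23}$.

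The objective in [1] also contains a penalty $\theta^\top\Lambda\theta$, where $\Lambda=\operatorname{diag}(\lambda_1I_3,\lambda_2I_3)\succ0$. Its Newton matrix is

$$G+2\Lambda+s\,DV[c-\eta-2\Lambda\theta].$$

After division by $t$, this converges to $2sB[\Lambda N]$. The vector $\Lambda N$ has coordinates $-\lambda_2$ and $\lambda_1+\lambda_2$ at the states $101$ and $100$. The penalized Newton matrix is therefore indefinite somewhere for every $\alpha\neq1$, every such penalty and all data.

**Example 2: The Bradley–Terry model.** Suppose that games are played along the edges of a connected graph. At a vertex $o$ of $P$, the set $\mathcal A-o$ consists of the subset sums of suitably signed vectors $e_i-e_j$, one for each game.

If $P$ is simple, the signed vectors along its edges at $o$ correspond to a spanning tree. In that basis all points of $\mathcal A-o$ have nonnegative integer coordinates, so $\mathcal A$ is smooth. The polytope $P$ has the normal fan of the graphical zonotope, which is simple exactly when every biconnected component of the graph is complete [19, Sec. 5].

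Thus $\alpha^\star<1$ exactly for these graphs. Round-robin tournaments qualify, whereas four players compared along a cycle do not.

**Example 3: Distributions on permutations.** Let $\mathcal A$ be the set of $m\times m$ permutation matrices with $m\ge3$, viewed in its affine hull. The permutations of $\{1,2,3\}$ form a face. Its only affine relation equates the sum of the three even permutations with the sum of the three odd ones. By Proposition V.2, no descent connection is cubic, whatever the weights.

## VII. Discussion

The obstructions above concern a fixed connection that must serve all data and all starting points. They do not exclude safeguarded algorithms, such as one that uses $\alpha=1$ until it is close to the solution and then switches to $\alpha=1/3$. They show that on a nondecomposable hierarchical model, no choice of cubic connection keeps the Newton equation uniquely solvable everywhere.

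Decomposable models have closed-form estimators [18], so the role of Proposition V.3 is to show that Theorem V.4 is sharp. Theorem IV.2 supplies many models outside the hierarchical class on which the cubic method of [1] keeps the descent property.

We have not computed $\alpha^\star$ for general smooth supports and weights, including round-robin Bradley–Terry models. Nor have we classified the non-hierarchical families that admit a cubic descent connection.

## VIII. Conclusion

On a finite exponential family, the descent property extends beyond $\alpha=1$ exactly when the support is smooth. On large dilates of Delzant polytopes, suitable weights extend it to any prescribed $\alpha\in(-1,1)$. Among hierarchical models, descent and cubic convergence can be combined by some connection exactly in the decomposable case.

## IX. Appendix

We prove that conditions 2 and 3 of Theorem IV.1 are equivalent. We use the standard fact that $\hat p$ extends continuously to $P$ [14, Ch. 6].

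**Smoothness implies differentiability.** Fix $c_0\in P$. Under every $p_\theta$, some vertex has probability at least $\min_ah_a/\sum_ah_a$. Hence $\hat p_o(c_0)>0$ for some vertex $o$. In vertex coordinates at $o$, the quantities

$$z_i=\frac{h_0\,\hat p_{e_i}}{h_{e_i}\,\hat p_0}$$

are continuous functions of $c$ near $c_0$.

The map $z\mapsto(h_az^a/Z)_a$ is $C^1$ on $[0,\infty)^n$, because all nonzero exponents are at least $1$. The first inequality in (10) shows that $J=\partial\eta/\partial z$ satisfies

$$\det J\ge\prod_i\frac{h_0h_{e_i}}{Z^2}>0$$

on this closed orthant. Thus $D\hat p=(\partial p/\partial z)J^{-1}$ extends continuously near $c_0$.

**Differentiability implies smoothness.** Use the notation of Step 1 in the proof of Theorem IV.1, and put $L_a=D\hat p_a(0)$. In the interior,

$$D\hat p_a[w]=p_\theta(a)\,(a-\eta)^\top G^{-1}w .$$

Taking the limit along $\theta=\vartheta-tN$ gives $L_a(w)=\mu_aa^\top G_0^{-1}w$ for $a\in\mathcal B$, and $L_a=0$ for $a\notin\mathcal B\cup\{0\}$. Substituting $w=G_0N=\sum_b\mu_bb$, we get

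$$\mu_a=\sum_{b\in\mathcal B}\mu_bL_a(b)\qquad(a\in\mathcal B)$$

for every $\vartheta$. The functions $\vartheta\mapsto\mu_b$ are linearly independent, so $L_a(b)=\delta_{ab}$. Hence $\mathcal B$ is a basis, which we take as the standard one, and the $L_a$ with $a\in\mathcal B$ are the coordinate functions. They are nonnegative on $P$, because $\hat p_a\ge0=\hat p_a(0)$.

Finally, define $\delta$ and $F$ as in Step 2, where the proof of (8) did not use the descent property. The function $g(c)=\sum_aa_1^2\hat p_a(c)$ is $C^1$ on $P$ and vanishes on $F$. By (8), $\partial_1g=\delta$ on $\operatorname{relint}F$, whereas $\partial_1g(0)=\sum_aa_1^2L_a(e_1)=1$. Continuity gives $\delta=1$. The same argument applies to every coordinate, so $\mathcal A$ is smooth. ∎
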